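\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}

\title{Typical high-temperature Gibbs states are classically hard to sample to high precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs states of random local Hamiltonians are widely expected to be classically simulable above the spin glass transition. Naghdi and Anschuetz recently argued that this extends to sampling for the quantum $p$-spin model. They reduce sampling to estimating the means of all ``tilts'' of the measurement distribution, and they obtain these estimates from a conjectured zero-free region.

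We show that high-precision sampling from this model is classically hard on typical instances, even at arbitrarily high constant temperature. Let $p\geq3$ and $N^{-1/4}\leq\beta\leq1/(2\sqrt p)$, where $N$ is the number of qubits. Unless the polynomial hierarchy collapses, no polynomial-time classical algorithm samples computational basis measurements of the Gibbs state to total variation error $\exp(-N^{1/2+\delta})$, or to constant multiplicative error, on two thirds of instances. No average-case conjecture is needed. Under the same assumption, the tilted means cannot be estimated to error $1/N$ at every tilt in polynomial time. We also disprove the zero-freeness conjecture unconditionally. The proof shows that rare measurement outcomes on most of the qubits cool the remaining ones and program their couplings, so that their outcome probabilities encode a worst-case hafnian. Our results do not exclude classical sampling to inverse-polynomial error. They do imply that any quantum algorithm preparing these states in time $\poly(N,\log(1/\epsilon))$ would give a superpolynomial sampling advantage, again unless the hierarchy collapses.
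\end{abstract}

\tableofcontents

\section{Introduction}

Measuring a thermal state is one of the simplest experiments that one can perform on a many-body system. For carefully designed Hamiltonians, this experiment is hard to simulate classically even at constant temperature~\cite{FT16,BCL24,RW26}. Those Hamiltonians are built from hard quantum circuits, however, and say little about a Hamiltonian that nobody designed.

For natural systems the recent evidence points the other way. If the total interaction strength at each site is bounded, high-temperature Gibbs states are separable and can be sampled classically~\cite{YL23,BLMT24,PZC26}. Mean-field disordered models violate this hypothesis, but they too have been dequantized in important respects. For example, local thermal expectations of the Sachdev--Ye--Kitaev (SYK) model can be estimated in polynomial time at every constant temperature~\cite{ZK26,Zlo26,SZ26}.

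Naghdi and Anschuetz~\cite{NA26} asked whether sampling could still be hard for typical Hamiltonians, and argued that it is not. Their test case is the following ensemble~\cite{SW24}.

\begin{defn}[Quantum $p$-spin model]
Let $P$ range over the Pauli strings of weight $p$ on $N$ qubits, and let the $J_P$ be independent standard Gaussians. The Hamiltonian and its measurement distribution are
\begin{equation}
H_J=\sigma\sum_PJ_PP,\qquad\sigma^{-2}=3^p\binom{N-1}{p-1},\qquad
\pi_J(x)=\frac{\bra xe^{-\beta H_J}\ket x}{\Tr e^{-\beta H_J}},\quad x\in\{\pm1\}^N.
\end{equation}
For $\bm y\in\R^N$, the \emph{tilted mean} $\bm m(\bm y)$ is the mean of the distribution proportional to $e^{\bm y\cdot x}\pi_J(x)$. The \emph{tilted partition function} is $Z_{\bm y}(\beta)=\Tr\big(e^{\sum_iy_iZ_i}e^{-\beta H_J}\big)$.
\end{defn}

They show that an estimator of $\bm m(\bm y)$ that is accurate at all tilts yields a sampler, through stochastic localization. They conjecture that $Z_{\bm y}$ has a zero-free region of constant size common to all $\bm y$, which would supply such an estimator in quasi-polynomial time. In the resulting picture, classical simulation becomes hard only at the glass transition.

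Here we prove that, at high precision, it is already hard at arbitrarily high temperature. The Hamiltonian is a typical draw from the ensemble above. We add no fields or ancillas, and we measure in the computational basis.

\subsection{Informal Presentation of Technical Results}

\subsubsection{Hardness of Sampling}

\begin{theorem}[Hardness of Gibbs sampling, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Fix $p\geq3$ and $\delta>0$, and let $N^{-1/4}\leq\beta\leq1/(2\sqrt p)$. Suppose that, with probability at least $2/3$ over $J$, a polynomial-time classical algorithm samples from $\pi_J$ to total variation error $\exp(-N^{1/2+\delta})$, or to within a constant factor on every outcome. Then the polynomial hierarchy collapses to its third level.
\end{theorem}

In particular, barring this collapse, no classical sampler runs in time $\poly(N,\log(1/\epsilon))$. The temperature range includes every constant $\beta>0$ in the disk $|\beta|\leq0.2256/\sqrt p$ where \cite{NA26} show that the untilted partition function is zero-free. The hardness is a quantum effect: for the classical $p$-spin model at sufficiently high constant temperature, Glauber dynamics samples in time $\poly(N,\log(1/\epsilon))$~\cite{ABXY24}.

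The mechanism is as follows. Divide the qubits into a \emph{register} of size $n$, a small power of $N$, and a \emph{bath}. A measurement outcome $z$ on the bath turns the random register--bath terms into effective fields and couplings on the register. For typical $z$ these have sizes $1$ and $N^{-1/2}$. For rare $z$ they can be much larger, and they can follow a pattern of our choice. We select outcomes that give a uniform field $\Gamma\approx N^{1/4}$ and pair couplings $\kappa A_{ij}$, with $\kappa\approx N^{-1/4}$ and $A$ a prescribed matrix.

The field removes thermal excitations from the register. What remains are virtual excitations. The couplings create these in pairs, with amplitude of order $\kappa/\Gamma$. The hot bath creates them one at a time, with amplitude of order $1/\Gamma$. If $\kappa\Gamma\gg1$, pair creation dominates, and the amplitude to find the whole register excited is a sum over perfect matchings. It is the hafnian of $A$, with corrections in which some vertices are missing. Making this rigorous takes three steps.
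\begin{enumerate}
\item We construct matrices whose hafnians are hard to test for zero, and remain informative when vertices are deleted (Proposition~\ref{prop:robust}).
\item We plant the field and couplings, and bound the corrections to all orders (Proposition~\ref{prop:cold}). An approximation in trace distance would not suffice, since the signal is exponentially small.
\item We show that almost every $J$ has enough of the rare outcomes to reproduce the planted model (Proposition~\ref{prop:conc}).
\end{enumerate}

\paragraph{Prior work on the hardness of sampling.}
Collapse arguments for high-precision sampling go back to~\cite{TD04,BJS11,AA11}. The closest results to ours are those of Fujii and Tamate~\cite{FT16} and Fujii~\cite{Fuj16}, who use postselected error detection to make such arguments survive noise; see also~\cite{BFLL21}. Our first step applies that idea to hafnians, using secret sharing as in~\cite{ISW03}. Hardness of constant-temperature Gibbs sampling is shown in~\cite{BCL24,RW26}, and large external fields give hardness at high temperature~\cite[Section~10]{BMT26}. The Hamiltonians in those works are constructed for the purpose. Hafnians govern Gaussian boson sampling~\cite{HKSB17}, and related polynomials appear in short-time dynamics of random Ising models, where hardness at much larger sampling error rests on average-case conjectures~\cite{PCAH23}. We know of no earlier sampling hardness result for typical high-temperature Gibbs states of a standard disordered ensemble. Our tools are a Schrieffer--Wolff-type transformation~\cite{SW66}, a Mayer gas~\cite{Rue69} of Wick pairs, which are also the basic objects of~\cite{Zlo26,NA26}, and planting with a second moment bound~\cite{AC08}.

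\subsubsection{Consequences for Tilted Means}

The same argument applies to the estimator that~\cite{NA26} require.

\begin{theorem}[Tilted means, informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:zeros}]
For $p$ and $\beta$ as in Theorem~\ref{thm:informal}, no polynomial-time classical algorithm estimates $\bm m(\bm y)$ to error $1/N$ at every tilt, for two thirds of instances, unless the polynomial hierarchy collapses. Unconditionally, with high probability over $J$, there is a tilt $\bm y\in\R^N$ for which $Z_{\bm y}$ has a zero within distance $O(N^{-1/2})$ of the origin.
\end{theorem}

The second statement disproves the conjecture of~\cite[Section~3.2]{NA26}. The first shows that the obstruction is not specific to methods based on zeros.

\subsection{Discussion}

Our hardness comes from rare outcomes, and an algorithm with inverse-polynomial error may ignore them. Stochastic localization needs accurate means only at the tilts that it is likely to visit. We therefore do not refute the expectation of~\cite{NA26} that sampling to inverse-polynomial error is classically easy. A similar distinction between notions of error is known for noisy commuting circuits~\cite{BMS17}.

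The dependence on precision is nevertheless a natural place to look for quantum advantage, because a gapped quantum Gibbs sampler mixes in time logarithmic in $1/\epsilon$. Such a gap is known for the SYK model at high temperature~\cite{CZZ26}. We prove no quantum upper bound here. By Theorem~\ref{thm:informal}, a $\poly(N,\log(1/\epsilon))$-time preparation algorithm for the quantum $p$-spin model, at any one temperature in our range, would give a superpolynomial advantage on typical instances unless the polynomial hierarchy collapses.

The exponent $1/2$ arises from the large-deviation cost $\Gamma^2+N\kappa^2$ of the rare outcomes, subject to $\kappa\Gamma\gg1$. We do not know whether it is optimal. The restriction $p\geq3$ is needed so that the bath can program a pair coupling. The upper bound on $\beta$ comes from our expansion, and we do not expect lower temperatures to be easier.

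\section{Hafnians that tolerate missing vertices}\label{sec:haf}

Let $A$ be a symmetric matrix with zero diagonal, indexed by a set $R$. For $V\subseteq R$, the hafnian $\haf(A_V)$ is the sum, over perfect matchings of $V$, of the product of the matched entries. It is $1$ if $V=\emptyset$ and $0$ if $|V|$ is odd. We write
\begin{equation}
h(U):=\haf(A_{R\setminus U}),\qquad\gap(f):=2^{-k}\sum_{x\in\mathbb F_2^k}(-1)^{f(x)}.
\end{equation}

\begin{prop}[Robust hafnians]\label{prop:robust}
There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Given a multilinear $f:\mathbb F_2^k\to\mathbb F_2$ of degree at most $3$ with $f(0)=0$, it outputs a matrix $A$ of even order $n\geq k$, with entries in $\{0,\pm\frac14,\pm1\}$, such that for $\nu=2^{6k^2}$ and every $U\subseteq R$,
\begin{equation}\label{eq:robust}
h(\emptyset)=\nu\gap(f),\qquad|h(U)|\leq\nu\,C_0^{|U|}\big(|\gap(f)|+\one\{|U|\geq k\}\big).
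\end{equation}
\end{prop}

We first record a gadget. Associate to the vertices commuting variables with $\xi_v^2=0$, and put $\xi_V=\prod_{v\in V}\xi_v$. The \emph{polynomial} of a weighted graph is
\begin{equation}\label{eq:graphpoly}
\prod_{u<v}(1+A_{uv}\xi_u\xi_v)=\sum_V\haf(A_V)\,\xi_V.
\end{equation}
A graph with some vertices designated as private \emph{realizes} the coefficient of the product of its private variables. Taking a union of graphs with disjoint private vertices multiplies the realized polynomials.

\begin{lemma}[Even hyperedges]\label{lem:gadget}
If $|V|\geq2$ is even and $c=\pm1$, then $1+c\,\xi_V$ is realized by a graph with weights in $\{\pm\frac14,\pm1\}$ and an even number $O(|V|)$ of private vertices.
\end{lemma}
\begin{proof}
For $|V|=2$ use an edge. For new private vertices $u,v$, the coefficient of $\xi_u\xi_v$ in
\begin{equation}\label{eq:split}
(1+\xi_u\xi_v)(1+\xi_ua)(1+\xi_vb)
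\end{equation}
is $1+ab$. If $a$ and $b$ are linear forms, Eq.~\eqref{eq:split} is a product of edge factors. For $V=\{1,2,3,4\}$ we can therefore realize $1\pm q$, where $q=(-\frac c4\xi_1+\xi_2)(\xi_3+\xi_4)$, and $(1+q)(1-q)=1+c\,\xi_V$. For $|V|\geq6$, write $V=V_1\sqcup V_2$ with $|V_1|=3$. Take $a=c\,\xi_{V_1}$ and $b=\xi_{V_2}$ in Eq.~\eqref{eq:split}, and use induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
\emph{The network.} Replace each variable of $f$ by the sum of $6k$ new bits, called \emph{shares}, and expand the result $\tilde f$ into monomials. Each monomial contains at most three shares. Let $g$ be the larger of $6k$ and the number of monomials.

For each share take a $g\times g$ grid of \emph{equality nodes}. For the $\ell$th monomial take a \emph{phase node}, and join it to the first node of row $\ell$ in the grid of each of its shares. Call all edges of this network \emph{wires}, and let each wire carry a bit. An equality node $\alpha$ has value $F_\alpha=1$ if its wires agree, and $0$ otherwise. A phase node has value $F_\alpha=-1$ if all its wires carry $1$, and $+1$ otherwise. Every node has at most four wires. The sum of $\prod_\alpha F_\alpha$ over all assignments is $\sum_x(-1)^{\tilde f(x)}=\nu\gap(f)$.

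\emph{The graph.} Orient the wires arbitrarily. Introduce two vertices $e',e''$ for each wire $e$, and two private vertices $\alpha',\alpha''$ for each node $\alpha$. For an assignment $x$ to the wires of $\alpha$, let $\xi^x$ be the product of $\xi_{e'}\xi_{e''}$ over outgoing wires with $x_e=1$ and incoming wires with $x_e=0$. Use Lemma~\ref{lem:gadget} to realize $\prod_x(1+F_\alpha(x)\xi_{\alpha'}\xi_{\alpha''}\xi^x)$. Since $\alpha',\alpha''$ are private, we get a graph $G_\alpha$ of bounded size realizing $\sum_xF_\alpha(x)\xi^x$.

Let $A$ be the weight matrix of the union of the $G_\alpha$. The vertices of a wire are covered exactly once if and only if its two ends assign it the same bit. Hence $h(\emptyset)=\nu\gap(f)$.

\emph{Arbitrary deletions.} Call $\alpha$ \emph{faulty} if $U$ contains a private vertex of $G_\alpha$ or a vertex of one of its wires, and \emph{sound} otherwise. There are $r\leq2|U|$ faulty nodes. Extracting the coefficient of $\xi_{R\setminus U}$ gives
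\begin{equation}\label{eq:faulty}
h(U)=\sum_x\Phi(x)\prod_{\alpha\text{ sound}}F_\alpha(x).
\end{equation}
Here $x$ assigns bits to the wires with at least one sound end, and $\Phi(x)$ is a coefficient of the product of the polynomials of the faulty graphs. Thus $\Phi$ depends only on wires with a faulty end, and $|\Phi|\leq C^r$ for an absolute constant $C$.

Removing the faulty nodes splits the $6k^2$ grids into at most $6k^2+4r$ components. In a nonzero term, all wires touching one component agree. At most $r$ further wires occur in $x$, namely those joining a sound phase node to a faulty equality node. So there are at most $\nu2^{5r}$ nonzero terms. This proves Eq.~\eqref{eq:robust} when $|U|\geq k$.

\emph{Few deletions.} Let $|U|<k$, so that $r<2k<g$. Every grid then has a row and a column without faults. All of its fault-free rows are joined by that column, so in a nonzero term they carry one common bit. We take this bit as the value of the share.

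Call a phase node \emph{affected} if it is faulty or is attached to a row containing a faulty node. Call a share \emph{exposed} if its grid has a faulty node or is attached to an affected phase node. Each faulty node exposes at most three shares, so fewer than $6k$ shares are exposed.

Fix the values $x$ of all shares and sum over the remaining freedom in Eq.~\eqref{eq:faulty}, which consists of at most $5r$ bits. Unaffected phase nodes contribute their intended signs. Everything else involves only exposed shares. Consequently
\[
h(U)=\sum_x(-1)^{\tilde f(x)}\varphi(x),
\]
where $\varphi$ depends only on the exposed shares and $|\varphi|\leq(32C)^r$. Each variable of $f$ has an unexposed share. For uniform $x$, the exposed shares are therefore independent of the $k$ sums on which $\tilde f$ depends. This gives $h(U)=\nu\gap(f)\,\E_x\varphi(x)$, which completes the proof.
\end{proof}

\section{Finding a hafnian in a typical Gibbs state}\label{sec:plant}

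In this section $A$ is any real symmetric matrix of even order $n$, with zero diagonal and entries in $[-1,1]$. Fix a multiple $D\geq60$ of four, and set
\begin{equation}\label{eq:params}
\boxed{\ \Lambda=n^6,\quad N=\Lambda^D,\quad\Gamma=N^{1/4}\Lambda^{13},\quad\theta=N^{-1/4}\Lambda^{-7},\quad\kappa=4\Gamma\theta^2=\frac{4N^{-1/4}}{\Lambda},\quad\tau_0=\Lambda^{-3}.\ }
\end{equation}
We assume $p\geq3$ and $N^{-1/4}\leq\beta\leq1/(2\sqrt p)$. Constants $C$ depend only on $p$, and $n$ is large in terms of $p$ and $D$. All estimates are uniform in $A$ and $\beta$.

The register is $R=\{1,\dots,n\}$, and the bath $B$ consists of the other $M=N-n$ qubits. We factor Pauli strings as $P=P_R\otimes P_B$. Basis states are written $\ket{U,z}$, where $U\subseteq R$ is the set of register sites with $Z_i=-1$ and $z\in\{\pm1\}^B$. For a bath outcome $z$, define
\begin{equation}\label{eq:planted}
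O_r(z)=\binom Mr^{-1}\sum_{I\subseteq B,\,|I|=r}z_IZ_I,\qquad
H_{\mathrm{pl}}(z)=-\Gamma\sum_{i\in R}Z_i\otimes O_{p-1}(z)+\kappa\sum_{i<j}A_{ij}X_iX_j\otimes O_{p-2}(z),
\end{equation}
where $z_I$ and $Z_I$ denote products over $I$. Every term has weight $p$, so $H_{\mathrm{pl}}(z)=H_{s_z}$ for a coupling vector $s_z$. The absolute values of its entries do not depend on $z$. Counting terms, its Euclidean norm $|s|$ and its $\ell^1$ norm satisfy
\begin{equation}\label{eq:snorm}
n\Gamma^2\leq|s|^2\leq C(n\Gamma^2+n^2\kappa^2N)\leq N^{1/2}\Lambda^{27},\qquad\sigma\norm{s}_1\leq2n\Gamma.
\end{equation}
We select the rare outcomes by the weights
\begin{equation}
L(J,z)=e^{s_z\cdot J-|s|^2/2},\qquad w(J,z)=\min\{L(J,z),e^{2|s|^2}\},\qquad\Omega_U=\sum_zw(J,z)\,\pi_J(U,z).
\end{equation}
Note that $\Omega_U$ refers to the Gibbs state of the unmodified Hamiltonian $H_J$. The matrix $A$ enters only through the classical weights.

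\begin{theorem}[Reading out a hafnian]\label{thm:readout}
With probability $1-o(1)$ over $J$, we have $\Omega_\emptyset\geq e^{-3n}$ and
\begin{equation}\label{eq:readout}
\left|\theta^{-n}\sqrt{\Omega_R/\Omega_\emptyset}-|h(\emptyset)|\right|\leq o(1)\,|h(\emptyset)|+n\sum_{U\neq\emptyset}\Lambda^{-|U|}|h(U)|.
\end{equation}
\end{theorem}

The link with the planted Hamiltonian is the Gaussian shift formula
\begin{equation}\label{eq:shift}
\E\,[L(J,z)\Phi(J)]=\E\,\Phi(J+s_z).
\end{equation}
Conjugation by $X$ operators on the bath preserves the law of $H_J$. In averaged estimates we may thus take $z=(1,\dots,1)$. We then denote the bath state by $\ket0$ and omit $z$ from the notation.

Let $H_J^{\mathrm d}$ be the sum of those terms of $H_J$ for which $P_R$ is diagonal. Our reference Hamiltonian and normalization are
\begin{equation}
H_0=H^{\mathrm d}_{J+s}=H_J^{\mathrm d}-\Gamma\sum_{i\in R}Z_i\otimes O_{p-1},\qquad\Xi_0=\E\bra{\emptyset,0}e^{-\beta H_0}\ket{\emptyset,0}.
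\end{equation}

\subsection{Averaging over the bath}

Pauli strings commute up to sign, so disorder averages become partition functions of a gas with interactions $\pm1$. We use the following form of the classical convergence criterion for such gases~\cite{Rue69}.

\begin{lemma}[A gas of signs]\label{lem:gas}
Let $(\mathcal X,\mu)$ be a finite measure space, and let $\varepsilon:\mathcal X^2\to\{\pm1\}$ be symmetric and measurable. Suppose $d(x):=\mu\{x':\varepsilon(x,x')=-1\}\leq1/6$ for all $x$. For complex measurable $u$ with $|u|\leq1$, put
\[
\Xi(u)=\sum_{j\geq0}\frac1{j!}\int\prod_{a\leq j}u(x_a)\prod_{a<b}\varepsilon(x_a,x_b)\,d\mu^{\otimes j}.
\]
Then $\Xi(u)\neq0$. Along any segment $u_t=u+t(u'-u)$ in the unit ball,
\begin{equation}\label{eq:gasder}
\frac d{dt}\log\Xi(u_t)=\int(u'-u)\,e^{\phi_t}\,d\mu,\qquad|\phi_t(x)|\leq2e\,d(x)<1,
\end{equation}
and $\phi_t$ is real if $u_t$ is real.
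\end{lemma}
\begin{proof}
Wherever $\Xi\neq0$, termwise differentiation gives Eq.~\eqref{eq:gasder} with $e^{\phi_t}$ replaced by $\rho_{u_t}$, where $\rho_u(x)=\Xi(u\,\varepsilon(x,\cdot))/\Xi(u)$. Call a radius $a\leq1$ good if $\Xi(u)\neq0$ and $|\rho_u|\leq e$ whenever $|u|\leq a$. The radius $0$ is good.

Let $a$ be good and $|u|\leq a$. Integrating from $u$ to $u\,\varepsilon(x,\cdot)$ gives $\rho_u(x)=e^\phi$ with $|\phi|\leq2e\,d(x)\leq e/3<1$, and $\phi$ is real for real $u$. Integrating from $0$ to $u$ gives $|\Xi(u)|\geq e^{-e\mu(\mathcal X)}$. Since $\Xi$ is Lipschitz on the unit ball, these bounds imply that $\min\{a+a_0,1\}$ is good, for some $a_0>0$ independent of $a$. Hence $1$ is good.
\end{proof}

Write $H_0(U)=\bra UH_0\ket U$, an operator on the bath, and $\Delta=O_{p-2}-O_{p-1}$. Given times $0<t_1<\dots<t_r<\beta$, register states $U_0,\dots,U_r$, and bath operators $Q_1,\dots,Q_r$, define
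\begin{equation}
\mathcal A=\E\bra0e^{-(\beta-t_r)H_0(U_r)}Q_r\cdots Q_2\,e^{-(t_2-t_1)H_0(U_1)}Q_1\,e^{-t_1H_0(U_0)}\ket0.
\end{equation}
Let $U(\tau)$ be the register state in force at time $\tau$.

\begin{lemma}[Bath amplitudes]\label{lem:bath}
The following bounds hold.
\begin{enumerate}
\item If all $Q_j$ are Pauli strings, then $|\mathcal A|\leq\Xi_0$.
\item Let $r\leq2n^4$. Suppose that $\ell$ of the $Q_j$ equal $\Delta$, at times within $\tau_0$ of $0$ or $\beta$, and that the others are Pauli strings of weight at most $p$. Then
\begin{equation}\label{eq:cool}
|\mathcal A|\leq\Xi_0\,(C\tau_0)^\ell\exp\left(-\frac\Gamma2\int_0^\beta|U(\tau)|\,d\tau\right).
\end{equation}
\item $\E\Tr e^{-\beta H_J}\leq2^Ne^n\,\Xi_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that all $Q_j$ are Pauli strings. Expand the exponentials and apply Wick's theorem; the series converge absolutely. The terms are configurations of two kinds of points, each with a time interval and a bath Pauli string:
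\begin{itemize}
\item \emph{Wick pairs} $(P,\tau,\tau')$, with $P_R$ diagonal and $\tau<\tau'$. These have measure $\sigma^2d\tau\,d\tau'$, interval $[\tau,\tau']$, and string $P_B$.
\item \emph{Field points} $(i,I,\tau)$, with $i\in R$ and $|I|=p-1$. These have measure $\Gamma\binom M{p-1}^{-1}d\tau$, interval $[0,\tau]$, and string $Z_I$.
\end{itemize}
Each point inserts its string at both ends of its interval. For field points this is a convention, justified by $Z_I\ket0=\ket0$. Cancel the two copies of each string by commuting them together. Two points produce the sign $\varepsilon=-1$ exactly when their strings anticommute and their intervals cross, that is, overlap without nesting. Each point also acquires a sign $u$ from the $Q_j$ inside its interval and from the eigenvalues of its register operators. Thus
\begin{equation}
\mathcal A=\bra0Q_r\cdots Q_1\ket0\,\Xi(u),\qquad u\in\{\pm1\}^{\mathcal X},\qquad\Xi_0=\Xi(1).
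\end{equation}

Exactly $\sigma^{-2}$ strings $P$ touch a given site. The points touching a given bath site therefore have mass at most $\beta^2/2+pn\beta\Gamma/M$. So $d(x)\leq p\beta^2/2+o(1)\leq1/8+o(1)$, and Lemma~\ref{lem:gas} applies. For real arguments $e^{\phi_t}\geq1/e$, so $\Xi$ is positive and increasing, and
\begin{equation}\label{eq:mono}
0<\Xi(u)\leq\Xi_0\exp\big(-\tfrac2e\,\mu\{u=-1\}\big).
\end{equation}
This proves the first claim.

Under the hypotheses of the second claim, the fraction of sets $I$ of size $p-1$ or $p-2$ that meet the support of some Pauli insertion is at most $2p^2n^4/M\leq\tau_0$. For any other $I$, the field point $(i,I,\tau)$ has $u=-1$ exactly when $i\in U(\tau)$. Hence $\mu\{u=-1\}\geq(1-\tau_0)\Gamma\int|U(\tau)|\,d\tau$. Eq.~\eqref{eq:mono} now gives Eq.~\eqref{eq:cool} for $\ell=0$.

For $\ell>0$, replace each insertion $Q_j=\Delta$ by $e^{\zeta_j\Delta}$, with $|\zeta_j|\leq1/\tau_0$. Expanding it adds points $(j,I)$ with $|I|\in\{p-2,p-1\}$, mass $\tau_0^{-1}\binom M{|I|}^{-1}$, interval $[0,t_j]$, and string $Z_I$. Their weights are $u=\tau_0\zeta_j$ for $|I|=p-2$ and $u=-\tau_0\zeta_j$ for $|I|=p-1$, up to a sign on the exceptional fraction of sets $I$. The new mass touching any site is $O(n^4/(\tau_0M))=o(1)$, so Lemma~\ref{lem:gas} still applies.

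A new point interacts only with Wick pairs that touch $I$ and straddle $t_j$. It therefore has $d(x)\leq p\,t_j(\beta-t_j)\leq C\tau_0$, and so $e^{\phi_t(x)}=1+O(\tau_0)$. Now turn on the new weights along a segment from zero. In Eq.~\eqref{eq:gasder}, insertion $j$ contributes $\zeta_j-\zeta_j+O(|\zeta_j|\tau_0)=O(1)$. The modified amplitude is thus at most $e^{C\ell}$ times the bound for $\ell=0$, throughout the polydisk. Cauchy's estimate for the coefficient of $\prod_j\zeta_j$ proves Eq.~\eqref{eq:cool}.

For the third claim, all diagonal entries of $\E e^{-\beta H_J}$ are equal. Represent one of them as above, treating all $N$ sites as bath and using no field points. The Wick pairs touching $R$ have mass at most $n\beta^2/2$. By Eq.~\eqref{eq:gasder}, turning them off changes the logarithm by at most $en\beta^2/2\leq n$. What remains is the gas of pairs supported in $B$. Its partition function is at most $\Xi_0$, by monotonicity of the original gas.
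\end{proof}

\subsection{Bounding the corrections to the hafnian}

Let $b_i$ remove an excitation at register site $i$, so that $X_i=b_i+b_i^\dagger$. Put
\begin{equation}
\mathcal N=\sum_{i\in R}b_i^\dagger b_i,\qquad S=\theta^2\sum_{i<j}A_{ij}b_ib_j,\qquad\eta=\theta/\Lambda.
\end{equation}
The operator $S$ accounts for the planted pairs, which have amplitude $\theta$ per site. The next result says that all other processes together have amplitude at most $\eta$ per site.

\begin{prop}[Corrections of every order]\label{prop:cold}
For every nonempty $U\subseteq R$,
\begin{equation}
\E\norm{e^{-\beta H_{J+s}/2}e^S\ket{U,0}}^2\leq C\,\Xi_0\,\eta^{2|U|}.
\end{equation}
Moreover, $\E\norm{\big(e^{-\beta H_{J+s}/2}-e^{-\beta H_0/2}\big)\ket{\emptyset,0}}^2\leq C\,\Xi_0\,\Lambda^{-2}$.
\end{prop}
\begin{proof}
\textbf{1. Removing the pair term.}
We have $\sum_iZ_i=n-2\mathcal N$ and $e^{-S}\mathcal Ne^S=\mathcal N-2S$. Since $\kappa=4\Gamma\theta^2$, it follows that $\tilde H:=e^{-S}H_{J+s}e^S$ equals
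\begin{equation}\label{eq:Htilde}
\tilde H=H_0+\sigma\sum_PJ_P\,V_{P_R}\otimes P_B+\kappa\sum_{i<j}A_{ij}\,V_{ij}\otimes O_{p-2}+\kappa\sum_{i<j}A_{ij}\,b_ib_j\otimes\Delta.
\end{equation}
Here, for a register Pauli string $T$,
\[
V_T=e^{-S}Te^S-T\,\one\{T\text{ diagonal}\},\qquad V_{ij}=e^{-S}(b_i^\dagger b_j+b_ib_j^\dagger+b_i^\dagger b_j^\dagger)e^S.
\]
Note that $V_T=0$ when $T$ is the identity. Also $e^{-\beta H_{J+s}/2}e^S=e^Se^{-\beta\tilde H/2}$, $\norm{e^S}\leq2$, and $e^S$ fixes every vector with empty register. So it suffices to bound the mean squared norm of the Dyson series of $e^{-\beta\tilde H/2}\ket{U,0}$ around $H_0$, with the zeroth term omitted when $U=\emptyset$.

For a register operator $W$ and $\lambda\in[\eta,1]$, define
\[
\norm W_{\lambda,U}=\sum_{U'}|\bra{U'}W\ket U|\,\lambda^{|U'|-|U|},\qquad\norm W_\lambda=\max_U\norm W_{\lambda,U}.
\]
The norm $\norm\cdot_\lambda$ is submultiplicative. We have $\|b_i^\dagger\|_\lambda\leq\lambda$, while $b_i$ and the single-site Paulis have norm at most $1/\lambda$. If $W$ acts only on site $i$, then $e^{-S}We^S=(1-S_i)W(1+S_i)$, where $S_i=\theta^2\sum_jA_{ij}b_ib_j$. Conjugation therefore costs at most a factor
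\begin{equation}\label{eq:dress}
(1+n\theta^2/\lambda^2)^2\leq4n^2\Lambda^4
\end{equation}
per site, and at most $2$ per site when $\lambda=1$. Finally, for $T$ of weight $j\geq1$, put
\[
v_T^2=\sigma^2\,\#\{P:P_R=T\}\leq\min\{1,CN^{1-j}\}.
\]

\textbf{2. Reduction to register paths.}
Expand the squared norm, placing the series for the ket on $(0,\beta/2)$ and the series for the bra on $(\beta/2,\beta)$. Call the occurrences of the three sums in Eq.~\eqref{eq:Htilde} \emph{vertices}, and insert register basis states between them. Consider the terms with $r$ vertices in total.

Integrate by parts in the explicit factors $J_P$. Each Gaussian vertex is either paired with another one having the same label $P$, or differentiates $H_0$. The second option inserts $-\sigma P$, with $P_R$ diagonal, at a time integrated over $[0,\beta]$. After summing over bath labels, a pair costs $v_T^2$ and an unpaired vertex costs $\beta v_T^2$. So each Gaussian vertex costs at most $v_T$. There are at most $(2\sqrt r)^r$ partial pairings. The remaining expectation is a bath amplitude $\mathcal A$ with at most $2r$ insertions. Recall that $O_{p-2}$ is an average of Pauli strings, and that $\Delta$ is a difference of two such averages.

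For $r>n^4$, use Lemma~\ref{lem:bath}(1). Sum the register paths in each half starting from its outer end, and drop the condition that they meet at $\beta/2$. The total $\norm\cdot_1$ weight of a vertex is at most $\sum_Tv_T\norm{V_T}_1+C\kappa n^2\leq Cn$. These terms contribute at most
\begin{equation}\label{eq:tail}
\Xi_0\sum_{r>n^4}\frac{(2\sqrt r)^r(Cn)^r}{r!}\leq2^{-n^4}\Xi_0\leq\eta^{2n}\Xi_0.
\end{equation}

For $r\leq n^4$, use Lemma~\ref{lem:bath}(2). The pairings now cost at most $2n^2$ per vertex. With $|\cdot|$ denoting entrywise absolute value, define
\begin{equation}\label{eq:W}
W(\tau)=Cn^2\Big(\sum_Tv_T|V_T|+\kappa\sum_{i<j}|V_{ij}|+\kappa\,\chi(\tau)\sum_{i<j}b_ib_j\Big),
\end{equation}
where $\chi(\tau)=\tau_0$ for $\tau\leq\tau_0$ and $\chi(\tau)=1$ otherwise. Let $\psi$ be the nonnegative vector solving
\[
\psi'=\big(-\tfrac\Gamma2\mathcal N+W(\tau)\big)\psi,\qquad\psi(0)=\ket U,
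\]
and let $\mathcal W$ be the sum of the entries of $\psi(\beta/2)$. The Dyson series of $\mathcal W$ bounds the sum over paths in one half. Again dropping the condition at $\beta/2$, the terms with $r\leq n^4$ contribute at most $\Xi_0\mathcal W^2$. For $U=\emptyset$ both halves contain a vertex, so the bound is $\Xi_0(\mathcal W-1)^2$. It remains to prove
\begin{equation}\label{eq:goal}
\mathcal W\leq e^{1/\Lambda}\eta^{|U|}.
\end{equation}

\textbf{3. Summing the paths.}
We use the time-dependent weight
\[
\lambda(\tau)=\max\left\{\min\{\eta e^{\Gamma\tau/4},\Lambda\theta\},\ e^{-\Gamma(\beta/2-\tau)/4}\right\}.
\]
Both $\beta\Gamma\geq\Lambda^{13}$ and $\tau_0\Gamma$ are much larger than $\log N$. Hence $\lambda(0)=\eta$, and $\lambda(\tau)\geq\Lambda\theta$ for $\tau\geq\tau_0$. Also $\lambda(\beta/2)=1$, $\eta\leq\lambda\leq1$, and $\lambda'\leq\Gamma\lambda/4$ almost everywhere.

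By Eqs.~\eqref{eq:params} and~\eqref{eq:dress}, the three sums in Eq.~\eqref{eq:W} have $\norm\cdot_{\lambda(\tau)}$ norms at most
\begin{align*}
C\sum_{j=1}^p(3n)^jN^{(1-j)/2}\left(\frac{4n^2\Lambda^4}{\eta}\right)^j&\leq Cn^3\Lambda^{12}N^{1/4}=\frac{Cn^3\Gamma}\Lambda,\\
3\kappa n^2(4n^2\Lambda^4)^2&\leq1,\\
\kappa n^2\chi(\tau)/\lambda(\tau)^2&\leq4n^2\Gamma/\Lambda,
\end{align*}
respectively. In the first line, consecutive terms have ratio $12n^3\Lambda^{12}N^{-1/4}\leq1$. In the last line we used $\lambda\geq\eta$ for $\tau\leq\tau_0$ and $\lambda\geq\Lambda\theta$ afterwards. Therefore $\norm{W(\tau)}_{\lambda(\tau)}\leq Cn^5\Gamma/\Lambda\leq\Gamma/4$.

The empty register needs a better bound. The state $\ket\emptyset$ is annihilated by $b_ib_j$ and by $V_T$ for diagonal $T$. For $T=X_i$ or $Y_i$ we have $\norm{V_T}_{\lambda,\emptyset}=\lambda$. For all remaining operators we use $\norm\cdot_{\lambda,\emptyset}\leq\norm\cdot_1\leq C$. This gives
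\[
\norm{W(\tau)}_{\lambda(\tau),\emptyset}\leq a(\tau):=Cn^4\big(\lambda(\tau)+N^{-1/4}\big),\qquad\int_0^{\beta/2}a\leq Cn^4\big(\Lambda\theta+4/\Gamma+N^{-1/4}\big)\leq\frac1\Lambda.
\]
Now let $\mathcal M(\tau)=\sum_{U'}\psi_{U'}(\tau)\lambda(\tau)^{|U'|}$. Almost everywhere,
\[
\mathcal M'\leq\sum_{U'}\psi_{U'}\lambda^{|U'|}\left(-\frac\Gamma4|U'|+\norm W_{\lambda,U'}\right)\leq a\mathcal M.
\]
Since $\mathcal M(0)=\eta^{|U|}$ and $\mathcal M(\beta/2)=\mathcal W$, this proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{From the planted model to typical instances}

Markov's inequality will transfer the error bounds above to typical $J$. We also need the main term to be close to its mean. Define
\begin{equation}
G_z(J)=\bra{\emptyset,z}e^{-\beta H_J^{\mathrm d}}\ket{\emptyset,z}.
\end{equation}

\begin{prop}[Concentration of the main term]\label{prop:conc}
With probability $1-o(1)$ over $J$,
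\[
2^{-M}\sum_zw(J,z)G_z(J)=(1+o(1))\,\Xi_0.
\]
\end{prop}
\begin{proof}
We first treat $F(J)=2^{-M}\sum_zL(J,z)G_z(J)$. By Eq.~\eqref{eq:shift}, $\E F=\Xi_0$. A derivative of $G_z$ in $J_P$ either vanishes or inserts $-\sigma P$ at a time integrated over $[0,\beta]$. Lemma~\ref{lem:bath}(1) therefore gives, for every multi-index $\alpha$,
\begin{equation}\label{eq:der}
|\E(\partial^\alpha G_z)(J+s_z)|\leq(\beta\sigma)^{|\alpha|}\Xi_0.
\end{equation}
By the Leibniz rule, $|\E\,\partial^\alpha F|\leq\Xi_0\prod_P(\beta\sigma+|s_P|)^{\alpha_P}$.

For a Pauli string $Q$ on the bath, define $\chi_Q(P)=\pm1$ by $QPQ=\chi_Q(P)P$. The substitution $J_P\mapsto\chi_Q(P)J_P$ permutes the summands of $F$, by flipping $z$ wherever $Q$ acts as $X$ or $Y$. So $\E\,\partial^\alpha F=0$ unless $\prod_P\chi_Q(P)^{\alpha_P}=1$ for all $Q$. The indicator of this condition is the average of that product over uniform $Q\in\{I,X,Y,Z\}^B$. Parseval's identity for Hermite polynomials now yields
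\begin{equation}\label{eq:second}
\frac{\E F^2}{\Xi_0^2}=\sum_\alpha\frac{(\E\,\partial^\alpha F)^2}{\alpha!\,\Xi_0^2}\leq\E_Q\exp\left(\sum_P(2\beta^2\sigma^2+2s_P^2)\chi_Q(P)\right).
\end{equation}

Put $\omega_a=\frac13(\chi_Q(X_a)+\chi_Q(Y_a)+\chi_Q(Z_a))$ for $a\leq N$, and $\zeta_a=\chi_Q(Z_a)$ for $a\in B$. On the bath, each of these families is independent, centered, and bounded by $1$. On the register, $\omega_a=1$. The sums in Eq.~\eqref{eq:second} are multiples of the elementary symmetric polynomials $e_p(\omega)$, $e_{p-1}(\zeta)$, and $e_{p-2}(\zeta)$.

For a vector $x$ of at most $N$ numbers in $[-1,1]$, the quantity $r!\,e_r(x)$ is a signed sum over permutations of $r$ elements, with one power sum for each cycle. A cycle of length $j\geq2$ contributes at most $N\leq N^{j/2}$ in absolute value. Hence $r!\,|e_r(x)|\leq(|\sum_ax_a|+r\sqrt N)^r$. Set
\[
\mathsf X=N^{-1/2}\Big|\sum_a\omega_a\Big|+p,\qquad\mathsf Y=N^{-1/2}\Big|\sum_a\zeta_a\Big|+p.
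\]
Both are at most $\sqrt N+p$. The exponent in Eq.~\eqref{eq:second} has absolute value at most
\[
(1+o(1))\frac{2\beta^2}p\,\mathsf X^2\left(\frac{\mathsf X}{\sqrt N}\right)^{p-2}+Cn\Gamma^2\left(\frac{\mathsf Y}{\sqrt N}\right)^{p-1}+Cn^2\kappa^2N\left(\frac{\mathsf Y}{\sqrt N}\right)^{p-2}.
\]
The first term is at most $\mathsf X^2/17$. The other two are $o(1)\mathsf Y^2$, because $p\geq3$, $n\Gamma^2/N\to0$, and $n^2\kappa^2\sqrt N\to0$. By Hoeffding's inequality, each of $\mathsf X,\mathsf Y$ exceeds $t+p+1$ with probability at most $2e^{-t^2/2}$. So the exponent tends to zero in probability, and its exponential is bounded in $L^2$ by Cauchy--Schwarz. The right side of Eq.~\eqref{eq:second} thus tends to $1$, and $F/\Xi_0\to1$ in probability.

It remains to replace $L$ by $w$. They differ only if $s_z\cdot J>2|s|^2$. By Eq.~\eqref{eq:shift}, the expected loss is at most
\[
\E\big[G_z(J+s_z)\one\{s_z\cdot J>|s|^2\}\big]\leq\frac{\E\big[(s_z\cdot J)^2G_z(J+s_z)\big]}{|s|^4}\leq\frac{|s|^2+\beta^2\sigma^2\norm s_1^2}{|s|^4}\,\Xi_0.
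\]
The last step uses two integrations by parts and Eq.~\eqref{eq:der}. By Eq.~\eqref{eq:snorm} this is $o(\Xi_0)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
For a family of vectors $\Psi=(\Psi(z))_z$, let $\norm\Psi_J^2=2^{-M}\sum_zw(J,z)\norm{\Psi(z)}^2$. Consider the families
\[
\Psi_U(z)=e^{-\beta H_J/2}\ket{U,z},\qquad\Phi_U(z)=e^{-\beta H_J/2}e^S\ket{U,z},\qquad\Psi^{\mathrm d}(z)=e^{-\beta H^{\mathrm d}_J/2}\ket{\emptyset,z}.
\]
Then $\Omega_U=2^M\norm{\Psi_U}_J^2/\Tr e^{-\beta H_J}$ and $\Phi_\emptyset=\Psi_\emptyset$. Since $w\leq L$, Eq.~\eqref{eq:shift} and Proposition~\ref{prop:cold} give
\[
\E\norm{\Psi_\emptyset-\Psi^{\mathrm d}}_J\leq C\sqrt{\Xi_0}/\Lambda,\qquad\E\norm{\Phi_U}_J\leq C\sqrt{\Xi_0}\,\eta^{|U|}\quad(U\neq\emptyset).
\]
Together with Proposition~\ref{prop:conc}, the first bound shows that $\norm{\Psi_\emptyset}_J^2=(1+o(1))\Xi_0$ with high probability. By Lemma~\ref{lem:bath}(3), $\Tr e^{-\beta H_J}\leq2^Ne^{2n}\Xi_0$ with high probability. Hence $\Omega_\emptyset\geq e^{-3n}$.

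The $b_i$ commute and square to zero, so Eq.~\eqref{eq:graphpoly} applies to $e^{-S}$. Writing $\ket R=e^Se^{-S}\ket R$, we obtain the exact identity
\begin{equation}
\Psi_R=\sum_{|U|\text{ even}}(-\theta^2)^{(n-|U|)/2}h(U)\,\Phi_U.
\end{equation}
The term $U=\emptyset$ has norm $\theta^n|h(\emptyset)|\norm{\Psi_\emptyset}_J$. By Markov's inequality, with probability $1-O(1/n)$ the other terms have total norm at most
\[
\frac n2\,\theta^n\sqrt{\Xi_0}\sum_{U\neq\emptyset}\Lambda^{-|U|}|h(U)|.
\]
Dividing by $\theta^n\norm{\Psi_\emptyset}_J$ proves Eq.~\eqref{eq:readout}.
\end{proof}

\section{Hardness of sampling and of estimating tilted means}\label{sec:hard}

An algorithm receives $N$ and the couplings, rounded to any polynomial number of bits. Algorithms that output numerical estimates may be randomized, with bounded error on each query. We use two standard results.
\begin{enumerate}
\item \emph{Approximate counting}~\cite{Sto85}. The sum of a polynomial-time computable nonnegative integer function over all strings of a given length can be approximated within a factor of $2$, with high probability, in randomized polynomial time with an $\mathsf{NP}$ oracle.
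\item \emph{Exact counting}~\cite{TO92}. $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{C_=P}$. A complete problem for $\mathsf{C_=P}$ is to decide whether a Boolean circuit outputs $0$ and $1$ equally often.
\end{enumerate}
Since $\mathsf{BPP}^{\mathsf{NP}}\subseteq\Sigma_3^{\mathsf p}$, the inclusion $\mathsf{C_=P}\subseteq\mathsf{BPP}^{\mathsf{NP}}$ collapses the hierarchy to its third level.

\subsection{The reduction}

\begin{theorem}[Average-case hardness at high temperature]\label{thm:main}
Fix $p\geq3$, $\delta>0$, and a sequence $\beta=\beta_N$ with $N^{-1/4}\leq\beta_N\leq1/(2\sqrt p)$ for large $N$. There is $c>0$ such that the following holds. Suppose that a polynomial-time classical algorithm, for all large $N$ and with probability at least $2/3$ over $J$, performs one of these tasks:
\begin{enumerate}
\item[(a)] it samples from a distribution $q$ with $\TVD(q,\pi_J)\leq\exp(-N^{1/2+\delta})$;
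\item[(b)] it samples from a distribution $q$ with $e^{-N^c}\pi_J(x)\leq q(x)\leq e^{N^c}\pi_J(x)$ for all $x$;
\item[(c)] for every $x$, it computes $\pi_J(x)$ within a factor $e^{N^c}$, up to a normalization independent of $x$;
\item[(d)] for every $\bm y\in\mathbb Z^N$, it computes each coordinate of $\bm m(\bm y)$ to additive error $1/N$.
\end{enumerate}
Then $\mathsf{C_=P}\subseteq\mathsf{BPP}^{\mathsf{NP}}$, and the polynomial hierarchy collapses to its third level.
\end{theorem}
\begin{proof}
Given a Boolean circuit with gates of fan-in at most two, introduce a variable for each input and each gate output. Gate $e$ imposes a quadratic equation $q_e=0$ over $\mathbb F_2$. Let $f=x_{\mathrm{out}}+\sum_eu_eq_e$, with new variables $u_e$, written in multilinear form. Summing over the $u_e$ shows that $\gap(f)=0$ exactly when the circuit is balanced. Otherwise $|\gap(f)|\geq2^{-k}$, where $k$ is the number of variables. We may make $k$ large by adding unused variables.

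Take $A$ from Proposition~\ref{prop:robust}, and use the parameters of Eq.~\eqref{eq:params} with $D\geq\max\{60,30/\delta\}$. Then $N=k^{O(1)}$, and we choose $c$ so that $e^{N^c}\leq2^k$. There are at most $n^j$ sets $U$ of size $j$, and $nC_0/\Lambda\leq n^{-4}$. Eq.~\eqref{eq:robust} therefore gives
\[
n\sum_{U\neq\emptyset}\Lambda^{-|U|}|h(U)|\leq2\nu\big(n^{-3}|\gap(f)|+n^{1-4k}\big).
\]
By Theorem~\ref{thm:readout}, with probability $1-o(1)$ over $J$ we have $\Omega_\emptyset\geq e^{-3n}$ and
\begin{equation}\label{eq:decide}
\frac{\Omega_R}{\nu^2\theta^{2n}\Omega_\emptyset}\ \begin{cases}\geq2^{-3k}&\text{if }\gap(f)\neq0,\\\leq2^{-9k}&\text{if }\gap(f)=0.\end{cases}
\end{equation}

The reduction draws $J$ from the Gaussian ensemble, to polynomial precision and with negligible statistical error. With probability $2/3-o(1)$, the assumed algorithm succeeds on $J$, the bounds above hold, and $\max_P|J_P|\leq N$. Condition on this event. The weights $w(J,z)$ can be computed within a factor of $2$ in polynomial time. We estimate the ratio in Eq.~\eqref{eq:decide} and compare it with $2^{-6k}$.

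In cases (a) and (b), apply approximate counting to the random bits of the sampler. This estimates $\sum_zw(J,z)q(U,z)$ within a constant factor, for $U=\emptyset$ and $U=R$. In case (b) these sums are within a factor $2^k$ of $\Omega_U$, which suffices. In case (a), Eq.~\eqref{eq:snorm} shows that they differ from $\Omega_U$ by at most
\[
e^{2|s|^2}\TVD(q,\pi_J)\leq\exp\big(2N^{1/2+0.9\delta}-N^{1/2+\delta}\big)\leq e^{-\sqrt N}.
\]
This is negligible compared with $2^{-9k}\theta^{2n}e^{-3n}=e^{-O(n\log N)}$. In case (c), use medians to make the algorithm correct on all $x$ simultaneously with high probability, and fix its random bits. Then apply approximate counting directly to the sum over $z$.

We reduce case (d) to case (c). There is an integer $K=\poly(N)$ with $2\beta\norm{H_J}\leq K$, so all ratios $\pi_J(x)/\pi_J(x')$ are at most $e^K$. Let $x^+$ and $x^-$ differ only at site $i$, with $x_i^\pm=\pm1$, and put $\ell=\frac12\log(\pi_J(x^+)/\pi_J(x^-))$. Choose $y_j=10(K+N)x_j^+$ for $j\neq i$, and $y_i=t$ with $|t|\leq K$. Then
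\[
m_i(\bm y)=\tanh(t+\ell)+O(e^{-N}).
\]
Scan the integers $t$ until the estimate of $m_i$ lies in $[-\frac12,\frac12]$. Such a $t$ exists because $\tanh\frac12<\frac12$. Inverting $\tanh$ gives $\ell$ to error $O(1/N)$. Multiplying at most $N$ such ratios gives $\pi_J(x)/\pi_J(1,\dots,1)$ within a constant factor.

In every case we decide whether the circuit is balanced with probability at least $0.6$, in randomized polynomial time with an $\mathsf{NP}$ oracle.
\end{proof}

The ensemble is invariant under single-qubit rotations, so the theorem holds in any product basis chosen independently of $J$. The same proof shows that a quasi-polynomial time algorithm for any of the four tasks would place $\mathsf{C_=P}$ in randomized quasi-polynomial time with an $\mathsf{NP}$ oracle.

\subsection{Zeros of the tilted partition function}

Large effective fields also create zeros. This requires no complexity assumption.

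\begin{prop}[Failure of uniform zero-freeness]\label{prop:zeros}
Fix $p\geq3$. With probability $1-o(1)$ over $J$, there are $\bm y\in\R^N$ and $\beta\in\mathbb C$ with $|\beta|\leq C/\sqrt N$ and $Z_{\bm y}(\beta)=0$.
\end{prop}
\begin{proof}
Let $\ell(z)=\sigma\sum_IJ_{Z_1Z_I}z_I$, summed over $I\subseteq\{2,\dots,N\}$ of size $p-1$, be the diagonal field at site $1$. Split $\{2,\dots,N\}$ into nearly equal halves $B_1$ and $B_2$. For $a\in B_1$, let $g_a$ be the sum of $\sigma J_{Z_1Z_I}$ over those $I$ with $I\cap B_1=\{a\}$. These are independent Gaussians of variance $\Theta(1/N)$. Set $z_a=\operatorname{sign}(g_a)$ on $B_1$ and $z_a=1$ on $B_2$. Given the $g_a$, the field $\ell(z)$ is $\sum_a|g_a|$ plus a centered Gaussian of variance at most $1$. So $\ell(z)=\Omega(\sqrt N)$ with high probability.

Put $y_a=Kz_a$ for $a\geq2$, and write $Z_{\bm y}(\beta)=e^{y_1}Z_+(\beta)+e^{-y_1}Z_-(\beta)$. The ratio $\varphi=Z_+/Z_-$ has $\varphi(0)=1$, and $\varphi'(0)\to-2\ell(z)$ as $K\to\infty$. Fix a finite $K$ with $|\varphi'(0)|\geq\ell(z)$.

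Suppose that $Z_{\bm y}$ has no zero in $|\beta|<r$ for any real $y_1$. Letting $y_1\to\pm\infty$, Hurwitz's theorem shows that $Z_\pm$ have no zeros there either. Thus $\varphi$ is holomorphic in this disk and omits $(-\infty,0]$. Its principal square root has positive real part, so the Schwarz lemma gives $|\varphi'(0)|\leq4/r$. Hence $r\leq4/\ell(z)=O(N^{-1/2})$.
\end{proof}

The tilt in Proposition~\ref{prop:zeros} depends on $J$, as the conjecture of~\cite{NA26} permits. The proposition says nothing about tilts fixed in advance.

\end{document}
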